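\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1.}}

\title{Right censored transformation models with a change-point\\ in a moving covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study right censored transformation models in which the regression effect changes whenever a time-dependent covariate exceeds an unknown threshold. The covariate paths need only be measurable. We show that the profile likelihood for the threshold behaves like the likelihood of an explicit one-parameter submodel. For almost every value of the true threshold, its logarithm converges locally to a two-sided L\'evy process with three independent components. These come from subjects who rest at the threshold, from groups who cross it simultaneously, and from all other crossings. The first two extend the known limits for covariate thresholds and time thresholds, and only the third carries a drift. When the limit is nondegenerate, the threshold estimator is $n$-consistent and the other parameters are estimated efficiently. Not knowing the baseline hazard costs information about the threshold exactly when simultaneous crossings alter the marginal failure density, and we compute the loss. We also give confidence sets for the threshold that need no resampling or tuning.
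\end{abstract}

\section{Introduction}
A transformation model for a failure time $T$ specifies that, given the covariate paths,
\begin{equation}\label{model}
P[T>t]=\Lambda\left(\int_0^te^{r_\xi(s)}dA(s)\right),
\end{equation}
where $\Lambda$ is known and $A$ is an unknown nondecreasing function. The choices $\Lambda(u)=e^{-u}$ and $\Lambda(u)=1/(1+u)$ give the Cox and proportional odds models. Kosorok and Song \cite{ks} studied the two-phase predictor
\begin{equation}\label{pred}
r_\xi(t)=\beta'Z_1(t)+\eta'Z_2(t)\ind\{Y(t)>\zeta\},\qquad \xi=(\beta,\eta,\zeta).
\end{equation}
(Their intercept corresponds to a constant coordinate of $Z_2$.) They allow $Z_1$ and $Z_2$ to vary in time, but $Y$ must be constant. They also set aside thresholds in time, on the ground that these call for different methods. Yet a time threshold is the case $Y(t)=t$ of (\ref{pred}). Moreover, variables such as attained age, cumulative exposure or a pollution level move during follow-up, and do so differently for different subjects. We ask what happens for an arbitrary process $Y$. Which limits can occur, and does the adaptivity found in \cite{ks} survive?

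Two special cases are well understood. For constant $Y$, the rate $n$ and a compound Poisson limit were obtained in \cite{p03} for the Cox model and in \cite{ks} for general $\Lambda$; see also \cite{ss} on the passage to the argmax and \cite{dcz} on change hyperplanes. For $Y(t)=t$ in the Cox model, a different compound Poisson limit was obtained in \cite{luo,p02}, and bootstrap inference was studied in \cite{xsy}. We know of no limit theory for a general $Y$, even in the Cox model. For general $\Lambda$ there is a further obstacle. The theory of the nonparametric maximum likelihood estimator (NPMLE) in \cite{klf,ks,zl} uses Donsker classes built from covariates of bounded variation. When $Y$ is a diffusion, $t\mapsto\ind\{Y(t)>\zeta\}$ can have infinite variation, so that theory does not apply even if $\zeta$ is known.

This paper makes three contributions. First, we develop the NPMLE theory without path regularity, and show that the profile likelihood for $\zeta$ is asymptotically the likelihood of an explicit least favourable submodel. Second, we classify the limits. Time spent at a given level of $Y$ is of exactly three kinds, which we call resting, synchronous and free. Constant covariates are of the first kind and time thresholds of the second, while diffusions are typically of the third. For almost every true threshold, the limit is a L\'evy process to which each kind contributes an explicit term. Third, we settle adaptivity in both directions. Ignorance of $\zeta$ does not affect the regular parameters. Ignorance of $A$ affects $\zeta$ only through synchronous crossings, and the loss is a Poisson divergence between marginal failure densities. When there is no loss, the normalized profile likelihood gives an asymptotically exact confidence interval. This applies in particular to constant $Y$, for which \cite{ks} uses a bootstrap with several tuning sequences.

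Several ideas are borrowed. Our expansion is a nonregular counterpart of that of Murphy and van der Vaart \cite{mv}. The consistency proof follows the outline of \cite{m94}, with step function approximations replacing uniform laws of large numbers. We discretize the information operator as in \cite{kg}. Disintegration by level comes from the theory of occupation densities \cite{gh}. The two confidence procedures have parametric antecedents, which are cited in section~8.

Section~2 gives the assumptions and section~3 establishes consistency. The profile likelihood is expanded in section~4, which also gives the rates and the limit for the regular parameters. Section~5 introduces the three kinds of crossing, and section~6 gives the limit for the change-point. Adaptivity is treated in section~7 and inference in section~8. All proofs are in section~9.

\section{The data and the assumptions}
Let $\omega$ be a random element of a standard Borel space, with law $\mu$. It determines a censoring time $C\in[0,\tau]$ and external covariates $Z_1(t,\omega)$, $Z_2(t,\omega)$ and $Y(t,\omega)\in\re$, which are jointly measurable in $(t,\omega)$. We often suppress $\omega$. Given $\omega$, the time $T$ follows (\ref{model}) and (\ref{pred}). Put $V=T\wedge C$ and $\delta=\ind\{T\le C\}$, and let $X_1,\ldots,X_n$ be i.i.d.\ copies of $X=(\omega,V,\delta)$. Our procedures use only $V_i$, $\delta_i$ and the covariates of subject $i$ at the failure times $V_j\le V_i$.

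Write $\gamma=(\beta,\eta)\in\re^q$ and $\psi=(\gamma,A)$. True values carry the subscript $0$, the true law of $X$ is $P$, and the empirical measure is $\pp_n$. We abbreviate $r_{(\gamma_0,\zeta)}$ to $r_\zeta$. The person-time measure is
\[M(d\omega,dt)=\ind\{t\le C\}\,\mu(d\omega)\,dA_0(t).\]
For Borel $B\subset[a,b]$, where $[a,b]$ is the known range of $\zeta$, let
\[\rho_\omega(B)=\int_0^C\ind\{Y(t,\omega)\in B\}dA_0(t),\qquad
\kappa_t(B)=\mu\{C\ge t,\ Y(t)\in B\}.\]
Thus $\rho_\omega$ follows one subject through time, while $\kappa_t$ describes the population at one time. Both average to the occupation measure
\[m(B)=M\{Y\in B\}=\int\rho_\omega(B)\,\mu(d\omega)=\int\kappa_t(B)\,dA_0(t).\]
The following conditions are assumed throughout.
\begin{itemize}
\item[A1:] $\mu\{C=\tau\}>0$, and $Z_1$ and $Z_2$ are bounded.
\item[B1:] $\zeta_0\in(a,b)$, and $m$ has a bounded Lebesgue density on $[a,b]$.
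\item[C1:] $\gamma_0$ is interior to a known compact set $\Gamma$, and $A_0$ is finite, continuous and nondecreasing on $[0,\tau]$, with $A_0(0)=0$.
\item[C2:] If $\xi\in\Gamma\times[a,b]$ and $r_\xi-r_{\xi_0}$ is $M$-a.e.\ a function of $t$ alone, then $\xi=\xi_0$.
\item[D1:] $\Lambda$ has three continuous derivatives on $[0,\infty)$, with $\Lambda(0)=1$, $\Lambda>0$, $\dot\Lambda<0$ and $\ddot\Lambda>0$.
\item[D2:] For some $c_0>0$, the functions $u^{c_0}\Lambda(u)$ and $u^{1+c_0}\dot\Lambda(u)$ are bounded.
\end{itemize}

Conditions D1 and D2 are those of \cite{ks}, where they are verified for the Cox model, the odds-rate family and many frailty models. Condition C2 is necessary for identifiability, because a function of $t$ can be absorbed into $A$. Condition B1 concerns only an average over subjects and time, and places no smoothness requirement on the paths.

Put $\phi_0=-\log\Lambda$ and $\phi_1=-\log(-\dot\Lambda)$. By D1 these are $C^2$ functions with positive first derivatives. Let $\lambda$ be the measure on the sample space that equals $M$ on $\{\delta=1\}$, with $V=t$, and equals $\mu$ on $\{\delta=0\}$, with $V=C$. If $A\ll A_0$, the $\lambda$-density of $X$ under $(\xi,A)$ is
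\begin{equation}\label{dens}
\left(e^{r_\xi(V)}\frac{dA}{dA_0}(V)\right)^{\delta}\exp\{-\phi_\delta(H^{\xi,A}(X))\},\qquad
H^{\xi,A}(X)=\int_{[0,V]}e^{r_\xi}dA .
\end{equation}
In particular $dP/d\lambda$ is bounded above and away from zero.

\section{Estimation and consistency}
As in \cite{ks}, the NPMLE maximizes
\[L_n(\xi,A)=\sum_{i=1}^n\left\{\delta_i\left[\log(n\Delta A(V_i))+r_\xi(V_i,\omega_i)\right]-\phi_{\delta_i}(H^{\xi,A}(X_i))\right\}\]
over $\xi\in\Gamma\times[a,b]$ and step functions $A$ with jumps at the failure times. For fixed $\zeta$, let $\hat\psi_\zeta=(\hat\gamma_\zeta,\hat A_\zeta)$ be a maximizer, $pL_n(\zeta)$ the maximum, and $\hat H_\zeta$ the fitted $H^{\xi,A}$. Let $\hat\zeta_n$ be any maximizer of $pL_n$ and put $\hat\psi_n=(\hat\gamma_n,\hat A_n)=\hat\psi_{\hat\zeta_n}$. Also let $H_0(t)=\int_0^te^{r_{\zeta_0}}dA_0$.

\begin{lemma}\label{l.bound}
There is a constant $c_1$ such that, almost surely for all large $n$, these maximizers exist and $1/c_1\le n\Delta\hat A_\zeta(V_j)\le c_1$ for all $\zeta$ and all failure times $V_j$.
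\end{lemma}

\begin{theorem}\label{t.cons}
The following hold on an event of probability one.
\begin{itemize}
\item[(i)] For every $\epsilon>0$, $\limsup_n n^{-1}\sup_{|\zeta-\zeta_0|\ge\epsilon}\{pL_n(\zeta)-pL_n(\zeta_0)\}<0$.
\item[(ii)] For every sequence $\zeta_n\to\zeta_0$, $\hat\psi_{\zeta_n}\to\psi_0$ uniformly and $\pp_n|\hat H_{\zeta_n}-H_0(V)|\to0$.
\end{itemize}
In particular $(\hat\psi_n,\hat\zeta_n)$ is strongly consistent.
\end{theorem}

\section{The profile likelihood and the convergence rates}
\subsection{Score and information operators}
Let $\Xi=\dot\phi_\delta(H_0(V))$. Integrating against (\ref{dens}) gives $P[\Xi\ind\{V\ge t\}\mid\omega]=\ind\{t\le C\}|\dot\Lambda(H_0(t))|$. Hence
\begin{equation}\label{w}
w_\zeta(t)\equiv P\left[\Xi\ind\{V\ge t\}e^{r_\zeta(t)}\right]=\int\ind\{t\le C\}|\dot\Lambda(H_0(t))|e^{r_\zeta(t)}d\mu ,
\end{equation}
which is bounded above and away from zero. Put $w=w_{\zeta_0}$. The measure $\nu=P[\delta=1,V\in\cdot\,]$ satisfies $d\nu=w\,dA_0$. Its empirical version is denoted by $\nu_n$.

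Let $\cH=\re^q\times L_2(\nu)$. We regard this as $L_2(\bar\nu)$, where $\bar\nu$ is $\nu$ together with unit masses at $q$ extra points. Let $\tilde Z_\zeta=(Z_1',Z_2'\ind\{Y>\zeta\})'$. The score in the direction $h=(h_1,h_2)\in\cH$ is
\[U(h)=\delta\,\dot r_h(V)-\Xi\int_0^V\dot r_h\,dH_0,\qquad \dot r_h(t)=h_1'\tilde Z_{\zeta_0}(t)+h_2(t).\]
The information operator is the self-adjoint operator $\cI$ with $\langle\cI h,h\rangle=PU(h)^2$.

\begin{lemma}\label{l.info}
The operator $\cI$ is the identity plus an integral operator with a bounded symmetric kernel. It is continuously invertible, and $\cI^{-1}$ maps bounded elements to bounded elements.
\end{lemma}

\subsection{The least favourable submodel}
Define $A_\zeta$ by $dA_\zeta=d\nu/w_\zeta$, so that $A_{\zeta_0}=A_0$. The log-likelihood ratio of the submodel $\zeta\mapsto(\gamma_0,A_\zeta,\zeta)$ with respect to $P$ is
\[\ell_\zeta(X)=\delta\left[r_\zeta-r_{\zeta_0}-\log\frac{w_\zeta}{w}\right](V)-\phi_\delta(\bar H_\zeta)+\phi_\delta(\bar H_{\zeta_0}),\qquad
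\bar H_\zeta(X)=\int_0^Ve^{r_\zeta}dA_\zeta .\]

\begin{theorem}\label{t.exp}
For every sequence $\epsilon_n\to0$, uniformly over $|\zeta-\zeta_0|\le\epsilon_n$,
\[pL_n(\zeta)-pL_n(\zeta_0)=\sum_{i=1}^n\ell_\zeta(X_i)+o_P(1+n|\zeta-\zeta_0|).\]
\end{theorem}

The ratio $w_\zeta/w$ need not tend to one uniformly in $t$. If many subjects cross the threshold together, a change of order $1/n$ in $\zeta$ alters a few jumps of $\hat A_\zeta$ by a fixed factor. This is why we cannot hold $\hat\psi_n$ fixed as $\zeta$ varies, as is done in \cite{ks}.

Let $Q_n(u)=pL_n(\zeta_0+u/n)-pL_n(\zeta_0)$, with $Q_n(u)=-\infty$ if $\zeta_0+u/n\notin[a,b]$.

\begin{theorem}\label{t.rate}
Suppose that
\begin{equation}\label{sep}
\liminf_{\zeta\to\zeta_0}\ \frac{-P\ell_\zeta}{|\zeta-\zeta_0|}>0 .
\end{equation}
\begin{itemize}
\item[(i)] For each $\pi>0$ there are $c_2,c_3>0$ such that, for all large $n$, with probability at least $1-\pi$ we have $Q_n(u)\le c_2-c_3|u|$ for all $u$. Hence $n(\hat\zeta_n-\zeta_0)=O_P(1)$.
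\item[(ii)] $\sqrt n(\hat\psi_n-\psi_0)$ converges weakly in $\re^q\times\ell^\infty[0,\tau]$ to a tight, mean zero Gaussian process. For every bounded $g=(g_1,g_2)\in\cH$,
\[g_1'(\hat\gamma_n-\gamma_0)+\int g_2w\,d(\hat A_n-A_0)=\pp_nU(\cI^{-1}g)+o_P(n^{-1/2}).\]
\end{itemize}
\end{theorem}

The function $U(\cI^{-1}g)$ is the efficient influence function in the model with $\zeta_0$ known. So the regular parameters are estimated adaptively however $Y$ moves. The one-sided limits in (\ref{sep}) are computed in theorem~\ref{t.lim}.

\section{Three kinds of crossing}
Everything in this section is determined by $(\mu,\Lambda,\gamma_0,A_0)$ and does not involve $\zeta_0$. Consider a point $(\omega,t)$ with $t\le C$ and $y=Y(t,\omega)\in[a,b]$. We call it
\begin{itemize}
\item {\it resting} if $\rho_\omega\{y\}>0$, so that this subject spends positive time at level $y$;
\item {\it synchronous} if $\kappa_t\{y\}>0$, so that a positive fraction of subjects is at level $y$ at time $t$;
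\item {\it free} otherwise.
\end{itemize}
Denote the three sets by $\cR$, $\cS$ and $\cF$.

\begin{lemma}\label{l.tri}
For $M$-a.e.\ $(\omega,t)$, the measures $\rho_\omega$ and $\kappa_t$ have no common atom. In particular $M(\cR\cap\cS)=0$.
\end{lemma}

Here are some instances, up to $M$-null sets.
\begin{enumerate}
\item A constant covariate is resting. So is any step function, such as a dose revised at visits.
\item $Y(t)=t$ is synchronous. So is attained age $Y(0)+t$ when age at entry is discrete.
\item Attained age is free when $Y(0)$ has a bounded density. So is such a $Y(0)$ plus an independent Brownian motion.
\item Cumulative exposure that accrues at a common rate from time zero, pauses at a continuously distributed time and resumes after a continuously distributed delay can exhibit all three kinds at the same level.
\end{enumerate}

Disintegrate the restriction of $M$ to $\{a\le Y\le b\}$ as $\int_a^bM_y\,dy$. We fix a version in which the masses of the $M_y$ are bounded and each $M_y$ is concentrated on $\{Y=y\}\setminus(\cR\cap\cS)$.

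Let $D=\eta_0'Z_2$ be the jump in the predictor. Let $p_y^-$ and $p_y^+$ be the densities (\ref{dens}) at $(\gamma_0,A_0)$ when the indicator in (\ref{pred}) is $\ind\{Y>y\}$ and $\ind\{Y\ge y\}$, respectively. They place level $y$ in the lower and the upper regime. Write $E_y^\pm$ for the corresponding expectations. The conditional and marginal failure densities are
\[f_y^\pm(\omega,t)=\ind\{t\le C\}p_y^\pm(\omega,t,1),\qquad \bar f_y^\pm(t)=\int f_y^\pm(\omega,t)\,\mu(d\omega).\]
Put
\[J_y(X)=\log\frac{p_y^-}{p_y^+}(X)-\delta\log\frac{\bar f_y^-}{\bar f_y^+}(V).\]
Define measures $\Pi_y^\pm$ on $\re\setminus\{0\}$ through their integrals of functions $\chi$ with $\chi(0)=0$:
\begin{equation}\label{levy}
\begin{split}
\Pi_y^\pm\chi={}&\int_{\cR}\frac{E_y^\pm[\chi(J_y)\mid\omega]}{\rho_\omega\{y\}}\,dM_y
+\int_{\cS}\frac{\int\chi(J_y(\tilde\omega,t,1))f_y^\pm(\tilde\omega,t)\,\mu(d\tilde\omega)}{\kappa_t\{y\}}\,dM_y\\
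&+\int_{\cF}\chi(-D)f_y^\pm\,dM_y .
\end{split}
\end{equation}
Let $\Pi_y^{*\pm}$ be given by the same formula with $J_y^*=\log(p_y^-/p_y^+)$ in place of $J_y$.

Since $m\{y\}=0$, for each fixed $y$ we have
\begin{equation}\label{null}
\rho_\omega\{y\}=0\ \text{ for $\mu$-a.e.\ }\omega,\qquad \kappa_t\{y\}=0\ \text{ for $A_0$-a.e.\ }t .
\end{equation}
It follows that $|\bar f_y^--\bar f_y^+|(t)=O(\kappa_t\{y\})$, and that the three terms of (\ref{levy}) have simple meanings. A resting subject contributes the log-likelihood ratio of its whole record. Every failure during a synchronous crossing contributes a log partial likelihood ratio, whether or not the failing subject is among those crossing. A failure during a free crossing contributes $-D$.

For $\chi(z)=|z|$, the two numerators in (\ref{levy}) are $O(\rho_\omega\{y\})$ and $O(\kappa_t\{y\})$. So $\int|z|\,\Pi_y^\pm(dz)$ is bounded in $y$, although the total mass can be infinite. The supports lie in a fixed compact interval. The same holds for $\Pi_y^{*\pm}$. Both numerators vanish for $\Pi_y^+$ with $\chi(z)=1-e^z$, and for $\Pi_y^-$ with $\chi(z)=e^{-z}-1$. Therefore
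\begin{equation}\label{drift}
\int(1-e^z)\,\Pi_y^+(dz)=\int(e^{-z}-1)\,\Pi_y^-(dz)=\int_{\cF}(f_y^+-f_y^-)\,dM_y\equiv d_y .
\end{equation}

We need a mild regularity property of the level. For $x=(\omega,V,\delta)$ and $B\subset[a,b]$ let
\[\sigma_x(B)=\delta\ind\{Y(V)\in B\}+\delta\kappa_V(B)+\rho_\omega(B)+m(B),\]
\[\Theta_x(B)=(\sigma_x\otimes\sigma_x)\{(y_1,y_2)\in B^2:y_1\ne y_2\}.\]
Let $\cT$ be the class of locally Lipschitz functions with $\chi(z)=o(|z|)$ as $z\to0$. We call a level $y\in(a,b)$ {\it ordinary} if
\begin{itemize}
\item[E1:] $\int\Theta_x([y-\epsilon,y+\epsilon])\,\lambda(dx)=o(\epsilon)$ as $\epsilon\downarrow0$;
\item[E2:] $y$ is a Lebesgue point of $s\mapsto\Pi_s^\pm\chi$ and $s\mapsto\Pi_s^{*\pm}\chi$ for every $\chi\in\cT$.
\end{itemize}

\begin{lemma}\label{l.ord}
(i) For Borel $B\subset[a,b]$ and $\chi\in\cT$,
\begin{equation}\label{intens}
\int\sum_{y\in B}\chi(J_y(x))\,p_y^\pm(x)\,\lambda(dx)=\int_B\Pi_y^\pm\chi\,dy ,
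\end{equation}
and likewise for the starred quantities.

(ii) Lebesgue almost every level is ordinary.

(iii) For almost every $y$, we can have $\Pi_y^+=0$ only if, at $M_y$-a.e.\ point $(\omega,t)$ with $D\ne0$, almost all subjects with $C\ge t$ have $Y(t)=y$ and share the same value of $D(t)$.
\end{lemma}

Part (iii) says that, outside a null set of levels, $\Pi_y^+$ vanishes only when the level carries no person-time, when there is no jump there, or when the jump can be absorbed into $A$. Ordinariness can also be checked at a given level. Condition E2 holds at points of continuity. In instance~3, E1 holds everywhere by dominated convergence: for an interval $B$ of length $2\epsilon$ about $y$, we have $\sup_t\kappa_t(B)=O(\epsilon)$ and $\mu\{Y(s)\in B,Y(t)\in B\}=o(\epsilon)$ for $s\ne t$.

\section{Weak convergence for the change-point}
We now drop the subscript $y$ when $y=\zeta_0$. Take a Poisson process of points $(u,z)$ with intensity $du\,\Pi^+(dz)$ on $u>0$ and $du\,\Pi^-(dz)$ on $u<0$. Define $Q$ by $Q(0)=0$ and
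\begin{equation}\label{Q}
Q(u_2)-Q(u_1)=d\cdot(u_2-u_1)+\sum_{(u,z):\,u_1<u\le u_2}z,\qquad u_1<u_2 .
\end{equation}
By (\ref{levy}) and (\ref{drift}), $Q$ is the sum of independent resting, synchronous and free parts, and only the free part has a drift. Also $Ee^{Q(u)}=1$, and $EQ(u)=-K^\pm|u|$ for $\pm u>0$, where
\[K^+=\int(e^z-1-z)\,\Pi^+(dz),\qquad K^-=\int(e^{-z}-1+z)\,\Pi^-(dz).\]
The measures $\Pi^+$ and $\Pi^-$ are equivalent, so $K^+$ and $K^-$ are both positive when $\Pi^+\ne0$. In that case $\mathcal M=\{u:Q(u)\vee Q(u-)=\sup Q\}$ is nonempty and compact.

\begin{theorem}\label{t.lim}
Let $\zeta_0$ be ordinary, as almost every level is.
\begin{itemize}
\item[(i)] $Q_n$ converges weakly to $Q$ in the Skorohod topology on every compact interval. Moreover $-P\ell_\zeta/|\zeta-\zeta_0|$ tends to $K^+$ as $\zeta\downarrow\zeta_0$ and to $K^-$ as $\zeta\uparrow\zeta_0$.
\item[(ii)] If $\Pi^+\ne0$, the conclusions of theorem~\ref{t.rate} hold, $Q_n$ is asymptotically independent of $\sqrt n(\hat\psi_n-\psi_0)$, and for closed $B\subset\re$,
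\[\limsup_nP[n(\hat\zeta_n-\zeta_0)\in B]\le P[\mathcal M\cap B\ne\emptyset].\]
\item[(iii)] If $d\ne0$, then $\mathcal M$ is almost surely a single point, to which $n(\hat\zeta_n-\zeta_0)$ converges weakly.
\end{itemize}
\end{theorem}

For constant $Y$, the process $Q$ is the compound Poisson process of \cite{ks,p03}. For $Y(t)=t$ it is that of \cite{p02,xsy}, now for every $\Lambda$. In these two cases $Q$ has flat stretches, and the law of $\hat\zeta_n$ depends on which maximizer is chosen \cite{ss}. Part (ii) holds for every choice.

\begin{remark}
Suppose that all crossings are free and $D$ is a constant $\alpha\ne0$. Put $\theta=\int f^-dM_{\zeta_0}$ and assume $\theta>0$. Then $Q$ has drift $\theta(e^\alpha-1)$ and jumps $-\alpha$, at rate $\theta$ on the left and $\theta e^\alpha$ on the right. This is the classical limit for a parametric density or hazard with a jump \cite{ferger,ih}. So $n\theta(\hat\zeta_n-\zeta_0)$ has a limit law that depends only on $\alpha$. The transformation, the censoring and the roughness of $Y$ enter only through the scale $\theta$. For constant $Y$, in contrast, the jump law itself depends on $\Lambda$ and on the censoring.
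\end{remark}

\begin{remark}
The exceptional null set cannot be removed, even for smooth paths. Take the Cox model with $A_0(t)=t$, $C=\tau$, no $Z_1$, $Z_2=1$ and $\eta_0=\alpha>0$. Let $Y(t)=Y(0)e^t$ with $Y(0)$ standard normal, and let $\zeta_0=0$. All jumps of $u\mapsto\sum_i\ell_{u/n}(X_i)$ are negative. By theorem~\ref{t.exp}, a limit of $Q_n$ of the form (\ref{Q}) would thus satisfy $Q(1)\le d$. However, each subject with $0<Y(0)\le e^{-\tau}/n$ who survives to $\tau$ contributes $(e^\alpha-1)\tau+o(1)$ at $u=1$. The number of these subjects is asymptotically Poisson with positive mean. Given this number, the sum over the other subjects has bounded absolute mean. Hence $Q_n(1)$ exceeds any constant with probability bounded away from zero, and there is no limit of the form (\ref{Q}).
\end{remark}

\begin{remark}
In a bent-line model $D$ vanishes at the threshold, so $\Pi^+=0$. Theorems~\ref{t.cons} and~\ref{t.exp} still hold there, but they do not determine the rate.
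\end{remark}

\section{When is the change-point estimated adaptively?}
If $\psi_0$ were known, inference would rest on $Q_n^*(u)=\sum_i\log(p^-_{\zeta_0+u/n}/p^-_{\zeta_0})(X_i)$. Define $Q^*$ and $K^{*\pm}$ as above from $\Pi^{*\pm}$, with drift $\int(1-e^z)\,\Pi^{*+}(dz)$. The relevant condition is
\begin{itemize}
\item[N:] $\bar f^+(t)=\bar f^-(t)$ for $M_{\zeta_0}$-a.e.\ $(\omega,t)\in\cS$.
\end{itemize}
It holds if $M_{\zeta_0}(\cS)=0$, and is equivalent to this when $D$ is strictly of one sign.

To compare all procedures, and not only the NPMLE, fix $\pi\in(0,1)$ and consider level $\pi$ tests of $P$. Let $\mathcal E_n^*(u)$ be the smallest type~II error against $(\gamma_0,A_0,\zeta_0+u/n)$. Let $\mathcal E_n(u)$ be the smallest worst-case type~II error against the alternatives $(\gamma_0,A,\zeta_0+u/n)$ with $A$ continuous and $\|A-A_0\|_\infty\le n^{-1/2}$.

\begin{theorem}\label{t.adapt}
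Let $\zeta_0$ be ordinary. Then $Q_n^*$ converges weakly to $Q^*$ on compact intervals, and
\begin{equation}\label{gap}
K^{*+}-K^+=\int_{\cS}\frac1{\kappa_t\{\zeta_0\}}\left[\bar f^+\log\frac{\bar f^+}{\bar f^-}-\bar f^++\bar f^-\right](t)\,dM_{\zeta_0}.
\end{equation}
The processes $Q$ and $Q^*$ have the same law if and only if N holds. Moreover,
\[\limsup_{u\to\infty}\limsup_n\frac{\log\mathcal E_n^*(u)}u\le-K^{*+},\qquad
\liminf_{u\to\infty}\liminf_n\frac{\log\mathcal E_n(u)}u\ge-K^+ .\]
The corresponding statements to the left of $\zeta_0$ hold with the superscripts $+$ and $-$ exchanged.
\end{theorem}

The bracket in (\ref{gap}) is the Kullback--Leibler divergence between Poisson laws with means $\bar f^+$ and $\bar f^-$. When N fails it is positive on a set of positive measure, and no test can match the known-$A$ performance uniformly over nearby baselines. This conclusion uses the fact that $A$ is unrestricted, since the hazards of the alternatives $A_\zeta$ can be discontinuous.

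\section{Inference for the change-point}
The measures $\Pi^\pm$ would be awkward to estimate, but confidence sets can be read directly from the profile likelihood. Let
\[G_n(\zeta)=\int_a^\zeta e^{pL_n(y)}dy\Big/\int_a^be^{pL_n(y)}dy .\]
Both integrals are finite sums, because $pL_n$ is a step function.

\begin{theorem}\label{t.ci}
Let $\zeta_0$ be ordinary, let $\Pi^+\ne0$, and fix $\pi\in(0,1)$.
\begin{itemize}
\item[(i)] The set $\{\zeta:pL_n(\hat\zeta_n)-pL_n(\zeta)<-\log(1-\sqrt{1-\pi})\}$ has asymptotic coverage at least $1-\pi$.
\item[(ii)] If N holds, $G_n(\zeta_0)$ is asymptotically uniform on $(0,1)$. Hence the coverage of the interval $\{\zeta:\pi/2\le G_n(\zeta)\le1-\pi/2\}$ tends to $1-\pi$.
\end{itemize}
Both sets have diameter $O_P(1/n)$.
\end{theorem}

The set in (i) requires no knowledge of how $Y$ moves. Its cut-off, which is $3.68$ for $\pi=0.05$, is familiar from parametric problems with small jumps \cite{hansen,sieg}. Part (ii) rests on Pitman's invariance argument \cite{pit}; see \cite{ch,yu} for posterior intervals in parametric nonregular and threshold models. Both statements are for a fixed true parameter.

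\section{Proofs}
We write $\lesssim$ for inequality up to a constant depending only on the model. Extend each $\phi_\delta$ to a $C^2$ function on $\re$. Apart from the first part of the next proof, its arguments stay in a fixed compact set.

As functions of $\zeta$, the quantities $w_\zeta(t)$, $\bar H_\zeta(x)$, $\ell_\zeta(x)$ and $p_\zeta^-(x)$ are right-continuous. From their definitions, their variation measures are bounded by constant multiples of $\kappa_t$, $\rho_\omega+m$, $\sigma_x$ and $\sigma_x$, respectively. The mass of $\sigma_x$ is bounded, and
\begin{equation}\label{sig}
P\sigma_X(B)\lesssim\int\sigma_x(B)\,\lambda(dx)\lesssim m(B)\lesssim\mathrm{Leb}(B).
\end{equation}
Thus there is always bounded variation in $\zeta$, even when there is none in $t$.

\pf{lemma~\ref{l.bound}}
Let $n_\tau$ be the number of subjects censored at $\tau$. By A1, $n_\tau/n$ has a positive limit. By D2, $\phi_\delta(u)\ge(\delta+c_0)\log(1+u)-O(1)$. Since $A(V)\lesssim H^{\xi,A}$, we get, uniformly in $(\xi,A)$,
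\[L_n(\xi,A)\le O(n)+\sum_{i:\delta_i=1}\log\frac{n\Delta A(V_i)}{(1+A(V_i))^{1+c_0}}-c_0n_\tau\log(1+A(\tau)).\]
As $\log s\le s$, the sum is at most $n\int_0^\infty(1+u)^{-1-c_0}du=n/c_0$. Jumps equal to $1/n$ give $L_n\ge-O(n)$. So we may restrict $A(\tau)$ to a fixed bounded set, on which $L_n\to-\infty$ as any jump tends to zero. Thus $\hat\psi_\zeta$ exists. So does $\hat\zeta_n$, because $pL_n$ takes finitely many values. At a maximizer,
\begin{equation}\label{stat}
\frac1{n\Delta\hat A_\zeta(V_j)}=\frac1n\sum_i\ind\{V_i\ge V_j\}e^{r_{(\hat\gamma_\zeta,\zeta)}(V_j,\omega_i)}\dot\phi_{\delta_i}(\hat H_\zeta(X_i)).
\end{equation}
By D1 the right side is bounded, and it is at least a constant times $n_\tau/n$. $\Box$

\pf{theorem~\ref{t.cons}}
Enlarge $c_1$ so that $1/c_1\le w\le c_1$. Put $R_\xi(x,t)=\ind\{t\le V\}e^{r_\xi(t,\omega)}$. By B1, for each fixed $\xi$ the map $\tilde\xi\mapsto R_{\tilde\xi}(x,t)$ is continuous at $\xi$ for $(P\otimes\nu)$-a.e.\ $(x,t)$. Given $\epsilon>0$, we can therefore cover $\Gamma\times[a,b]$ by finitely many relatively open balls $O$, each with a kernel $R_O$ such that
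\[(P\otimes\nu)\sup_{\xi\in O}|R_\xi-R_O|<\epsilon .\]
Here $R_O$ is a finite linear combination of indicators of products of a measurable set and a time interval. By the strong laws for means and $V$-statistics, the same bound eventually holds under $\pp_n\otimes\nu$ and $\pp_n\otimes\nu_n$. We work on an event of probability one on which this holds for all $\epsilon=1/k$, the frequencies of the cells generated by each $R_O$ converge, and the Glivenko--Cantelli theorem holds for $\nu_n$, $w^{-1}d\nu_n$, $(\log w)d\nu_n$ and $\{\delta r_\xi(V)\}$.

Consider any sequence $(\xi_n,A_n)$ with $1/c_1\le dA_n/d\nu_n\le c_1$. By Helly's theorem and the continuity of $\nu$, every subsequence has a further subsequence along which $\xi_n\to\xi$ and $A_n\to A$ uniformly, with $1/c_1\le dA/d\nu\le c_1$. Along it,
\begin{equation}\label{Hconv}
\pp_n|H^{\xi_n,A_n}-H^{\xi,A}|\to0,\qquad \pp_n\phi_\delta(H^{\xi_n,A_n})\to P\phi_\delta(H^{\xi,A}).
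\end{equation}
Indeed, $H^{\xi,A}=\int R_\xi\,dA$. Both claims are immediate when $R_{\xi_n}$ and $R_\xi$ are replaced by $R_O$, where $\xi\in O$, and the replacement costs $O(\epsilon)$.

For continuous $g>0$, the inequality $\log s\le\log g+s/g-1$ gives
\[\limsup\int\log\frac{dA_n}{d\nu_n}\,d\nu_n\le\int(\log g-1)\,d\nu+\int g^{-1}dA .\]
Let $g\to dA/d\nu$ in $\nu$-measure, with values in $[1/c_1,c_1]$. With (\ref{Hconv}) this yields
\[\limsup n^{-1}L_n(\xi_n,A_n)\le L(\xi,A)\equiv\int\log\frac{dA}{d\nu}\,d\nu+P\left[\delta r_\xi(V)-\phi_\delta(H^{\xi,A})\right].\]
If $\zeta_n\to\zeta_0$, the choice $\xi_n=(\gamma_0,\zeta_n)$, $dA_n=d\nu_n/w$ in (\ref{Hconv}) shows that $\liminf n^{-1}pL_n(\zeta_n)\ge L(\xi_0,A_0)$.

By (\ref{dens}), $L(\xi_0,A_0)-L(\xi,A)$ is a Kullback--Leibler divergence. If it vanishes, the two conditional survival functions agree on $[0,C]$ for a.e.\ $\omega$. Then $r_\xi-r_{\xi_0}=-\log(dA/dA_0)$ $M$-a.e., and C2 and A1 give $(\xi,A)=(\xi_0,A_0)$. By lemma~\ref{l.bound} these facts apply to the profile maximizers. A subsequence attaining the upper limit in (i) has a limit point with $\zeta\ne\zeta_0$, which proves (i). In (ii) every limit point must be $(\xi_0,A_0)$, and (\ref{Hconv}) gives the rest. $\Box$

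\pf{lemma~\ref{l.info}}
For bounded $h$, the log-density of the submodel $s\mapsto(\gamma_0+sh_1,e^{sh_2}dA_0,\zeta_0)$ has two bounded continuous derivatives near $s=0$. The information identity gives
\begin{equation}\label{info}
\langle\cI h,h\rangle=P\left[\Xi\int_0^V\dot r_h^2\,dH_0+\ddot\phi_\delta(H_0(V))\left(\int_0^V\dot r_h\,dH_0\right)^2\right],
\end{equation}
and this extends to $\cH$ by continuity. By (\ref{w}), $P[\Xi\int_0^Vh_2^2\,dH_0]=\int h_2^2\,d\nu$. Since $dH_0/d\nu$ is bounded, the other terms, less $|h_1|^2$, are given by a bounded symmetric kernel $\mathcal B$.

If $U(h)=0$ a.s., then $\dot r_h(t)=\dot\phi_1(H_0(t))\int_0^t\dot r_h\,dH_0$ $M$-a.e. Gronwall's inequality gives $\dot r_h=0$ $M$-a.e. Condition C2, applied to $\gamma_0+sh_1$ with $s$ small, gives $h_1=0$, and A1 then gives $h_2=0$. So $\cI$ is an injective compact perturbation of the identity and has a bounded inverse. Finally, if $\cI h=g$ with $g$ bounded, then $h=g-\mathcal Bh$ is bounded. $\Box$

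\medskip
The proof of theorem~\ref{t.exp} needs two more lemmas. Define $\bar\nu_n$ and $\cH_n=L_2(\bar\nu_n)$ by replacing $\nu$ with $\nu_n$, and write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm. Let $\cI_n$ be the identity plus the integral operator on $\cH_n$ with kernel $\mathcal B$.

\begin{lemma}\label{l.disc}
Almost surely, the smallest eigenvalue of $\cI_n$ is eventually bounded below by a positive constant.
\end{lemma}

\noindent{\it Proof.}
Approximate $\mathcal B$ within $\epsilon$ in $L_2(\bar\nu\otimes\bar\nu)$ by a symmetric kernel that is constant on products of cells of a finite partition. By the strong law for $V$-statistics, the error is eventually below $\epsilon$ in $L_2(\bar\nu_n\otimes\bar\nu_n)$ too. These norms dominate the operator norms. The nonzero eigenvalues of the step kernel are those of a matrix of fixed size that depends continuously on the cell masses, and these masses converge. Now use lemma~\ref{l.info} and take $\epsilon$ small. $\Box$

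\begin{lemma}\label{l.max}
Let $f_\zeta$ be right-continuous in $\zeta$ on an interval containing $\zeta_0$. Suppose that $|f_{\zeta_0}|$ plus the total variation in $\zeta$ is at most a bounded function $F$.
\begin{itemize}
\item[(i)] For functions of one observation and $k=2,4$, we have $E\sup_\zeta|(\pp_n-P)f_\zeta|^k\lesssim n^{-k/2}PF^k$.
\item[(ii)] For functions of two observations,
\[E\sup_\zeta|(\pp_n-P)^{\otimes2}f_\zeta|\lesssim n^{-1}\left\{(EF(X_1,X_2)^2)^{1/2}+EF(X_1,X_1)\right\}.\]
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
By the Jordan decomposition we may assume that $f_\zeta$ is monotone in $\zeta$. Its subgraphs are then nested, so the class has VC index at most two. Part (i) follows from theorem~2.14.1 of \cite{vw}. For (ii), symmetrize the kernel. Its doubly centred version is a signed sum of four monotone families. This class has polynomial uniform covering numbers, with universal constants, for an envelope of $L_2$ norm at most $4(EF(X_1,X_2)^2)^{1/2}$. For a degenerate class of this type, theorem~6 of \cite{np} bounds the expected supremum of the sum over $i\ne j$ by a constant times $n$ times the $L_2$ norm of the envelope. The terms with $i=j$ are bounded directly. $\Box$

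\pf{theorem~\ref{t.exp}}
All orders are uniform over $|\zeta-\zeta_0|\le\epsilon_n$. Put $s_\zeta=|\zeta-\zeta_0|+1/n$ and $I_\zeta=(\zeta\wedge\zeta_0,\zeta\vee\zeta_0]$. For vectors in $\re^n$, let $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ be the norms under the uniform probability on $\{1,\ldots,n\}$.

\step{Step 1: preliminary bounds}
For two observations $x$ and $\tilde x$ define
\[k_\zeta(x,\tilde x)=\tilde\delta\,\ind\{\tilde V\le V\}e^{r_\zeta(\tilde V,\omega)}/w_\zeta(\tilde V).\]
The choice of $w_\zeta$ gives the two identities on which the proof rests:
\begin{equation}\label{marg}
Pk_\zeta(x,\cdot)=\bar H_\zeta(x),\qquad P[\Xi\,k_\zeta(\cdot,\tilde x)]=\tilde\delta .
\end{equation}
Write $k_{ij}(\zeta)=k_\zeta(X_i,X_j)$. Its variation measure in $\zeta$ is bounded by a constant times
\[\sigma_{ij}(B)=\delta_j\left[\ind\{V_j\le C_i,\ Y(V_j,\omega_i)\in B\}+\kappa_{V_j}(B)\right].\]
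Whether or not $i=j$, we have $E\sigma_{ij}(B)\lesssim\mathrm{Leb}(B)$. Put $N_\zeta=n^{-2}\sum_{i,j}\sigma_{ij}(I_\zeta)$. We claim that
\begin{equation}\label{shell}
n(\pp_n-P)\ell_\zeta=O_P((ns_\zeta)^{3/4}),\qquad \pp_n\sigma_X(I_\zeta)=O_P(s_\zeta),\qquad N_\zeta=o_P(s_\zeta^{1/2}).
\end{equation}
Consider the shells $2^l\le ns_\zeta<2^{l+1}$, $l\ge0$. By lemma~\ref{l.max} and (\ref{sig}), the suprema over a shell of $n|(\pp_n-P)\ell_\zeta|$ and $n|(\pp_n-P)\sigma_X(I_\zeta)|$ have second moments $\lesssim2^l$. Since $\sum_l2^l2^{-3l/2}<\infty$, the first two claims follow, even uniformly over $[a,b]$. The supremum of $N_\zeta/s_\zeta^{1/2}$ over a shell has mean $\lesssim(2^l/n)^{1/2}$. These means sum to $O((\epsilon_n+1/n)^{1/2})$, which proves the third claim.

The empirical errors in (\ref{marg}) are
\[e_i(\zeta)=\frac1n\sum_jk_{ij}(\zeta)-\bar H_\zeta(X_i),\qquad \tilde e_j(\zeta)=\frac1n\sum_i\Xi_ik_{ij}(\zeta)-\delta_j .\]
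Condition on $X_i$ and apply lemma~\ref{l.max}(i) to the other observations; the term $j=i$ is $O(1/n)$. This gives $E\sup_\zeta e_i(\zeta)^4\lesssim n^{-2}$ and $E\sup_\zeta|e_i(\zeta)-e_i(\zeta_0)|^2\lesssim\epsilon_n/n+n^{-2}$. Therefore
\begin{equation}\label{err}
|e(\zeta)|_\infty=o_P(1),\qquad |e(\zeta_0)|_2=O_P(n^{-1/2}),\qquad |e(\zeta)-e(\zeta_0)|_2=o_P(n^{-1/2}).
\end{equation}
Conditioning on $X_j$ gives the same bounds for $\tilde e$.

\step{Step 2: the gradient}
For $v\in\cH_n$, let $\Phi_\zeta(v)$ be $n^{-1}L_n$ at $\gamma=\gamma_0+v_1$, $dA=e^{v_2}d\nu_n/w_\zeta$ and threshold $\zeta$. With $\dot r_{ij}(v)=v_1'\tilde Z_\zeta(V_j,\omega_i)+v_2(V_j)$,
\[\Phi_\zeta(v)=\frac1n\sum_i\Big\{\delta_i\left[r_\zeta(V_i,\omega_i)-\log w_\zeta(V_i)+\dot r_{ii}(v)\right]-\phi_{\delta_i}\Big(\frac1n\sum_jk_{ij}(\zeta)e^{\dot r_{ij}(v)}\Big)\Big\}.\]
Let $\hat v_\zeta$ correspond to $\hat\psi_\zeta$. By (\ref{stat}) and theorem~\ref{t.cons}(ii), $\exp\{-\hat v_{\zeta,2}(V_j)\}=1+\tilde e_j(\zeta)+o_P(1)$ uniformly over the failures. Hence $\|\hat v_\zeta\|_\infty=o_P(1)$.

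Let $S_\zeta\in\cH_n$ be the gradient of $\Phi_\zeta$ at zero, and put $\Xi_i(\zeta)=\dot\phi_{\delta_i}(n^{-1}\sum_jk_{ij}(\zeta))$. Then
\begin{align*}
S_{\zeta,1}&=\frac1n\sum_i\Big\{\delta_i\tilde Z_\zeta(V_i,\omega_i)-\Xi_i(\zeta)\frac1n\sum_jk_{ij}(\zeta)\tilde Z_\zeta(V_j,\omega_i)\Big\},\\
S_{\zeta,2}(V_j)&=-\tilde e_j(\zeta)-\frac1n\sum_i\{\Xi_i(\zeta)-\Xi_i\}k_{ij}(\zeta).
\end{align*}
At $\zeta_0$ we have $|\Xi_i(\zeta_0)-\Xi_i|\lesssim|e_i(\zeta_0)|$, so the second component has norm $O_P(n^{-1/2})$. Replacing the averages over $j$ by their expectations changes the first component by $O_P(n^{-1/2})$ and leaves an average of mean zero scores. On passing from $\zeta_0$ to $\zeta$, the first component changes by $\lesssim\pp_n\sigma_X(I_\zeta)+N_\zeta$. By the Cauchy--Schwarz inequality, the second changes in norm by
\[\lesssim|\tilde e(\zeta)-\tilde e(\zeta_0)|_2+N_\zeta+|e(\zeta_0)|_2N_\zeta^{1/2}.\]
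Writing $S=S_{\zeta_0}$, we conclude that
\begin{equation}\label{grad}
\|S\|_n=O_P(n^{-1/2}),\qquad\|S_\zeta-S\|_n=o_P(s_\zeta^{1/2}).
\end{equation}

\step{Step 3: the Hessian}
Let $v$ lie on the segment from $0$ to $\hat v_\zeta$, and put $\tilde k_{ij}=k_{ij}(\zeta)e^{\dot r_{ij}(v)}$. Minus the second derivative of $\Phi_\zeta$ at $v$ in the direction $h$ is
\[\frac1n\sum_i\Big\{\dot\phi_{\delta_i}\,\frac1n\sum_j\tilde k_{ij}\dot r_{ij}(h)^2+\ddot\phi_{\delta_i}\Big(\frac1n\sum_j\tilde k_{ij}\dot r_{ij}(h)\Big)^2\Big\},\]
where $\dot\phi_{\delta_i}$ and $\ddot\phi_{\delta_i}$ are evaluated at $n^{-1}\sum_j\tilde k_{ij}$. These arguments differ from $H_0(V_i)$ by $o_P(1)$ in $|\cdot|_1$. In the first term, the coefficient of $h_2(V_j)^2/n$ is therefore $\delta_j+\tilde e_j(\zeta)+o_P(1)=\delta_j+o_P(1)$, uniformly in $j$.

The remaining terms, less $|h_1|^2$, are given by a bounded kernel. In this kernel make three replacements in turn: replace $(\zeta,v)$ by $(\zeta_0,0)$; replace the averages over $j$ that do not involve $h_2$ by their expectations; and replace the average over $i$ by its expectation. Each changes the kernel by $o_P(1)$ in $L_2(\bar\nu_n\otimes\bar\nu_n)$. For the first this follows from $N_\zeta=o_P(1)$, $\|v\|_\infty=o_P(1)$ and the continuity of $\ddot\phi_\delta$. For the others it follows because, given the observations held fixed, each average has mean squared error $O(1/n)$. By (\ref{info}) the resulting kernel is $\mathcal B$. So the Hessian is $-\cI_n+o_P(1)$ in operator norm, uniformly along the segment.

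With probability tending to one, $\hat\gamma_\zeta$ is interior to $\Gamma$ and the gradient vanishes at $\hat v_\zeta$. Lemma~\ref{l.disc}, (\ref{grad}) and Taylor's theorem now give
\begin{equation}\label{quad}
\|\hat v_\zeta-\cI_n^{-1}S\|_n=o_P(s_\zeta^{1/2}),\qquad
\Phi_\zeta(\hat v_\zeta)-\Phi_\zeta(0)=\tfrac12\langle S,\cI_n^{-1}S\rangle_n+o_P(s_\zeta).
\end{equation}
The quadratic term does not depend on $\zeta$.

\step{Step 4: the value at zero}
It remains to show that $\Phi_\zeta(0)-\Phi_{\zeta_0}(0)-\pp_n\ell_\zeta=o_P(s_\zeta)$. Define vectors by $H_i=\bar H_{\zeta_0}(X_i)$, $p_i=\bar H_\zeta(X_i)-H_i$, $e_i=e_i(\zeta_0)$ and $g_i=e_i(\zeta)-e_i(\zeta_0)$. The difference in question is minus the average over $i$ of
\[\phi_{\delta_i}(H_i+p_i+e_i+g_i)-\phi_{\delta_i}(H_i+p_i)-\phi_{\delta_i}(H_i+e_i)+\phi_{\delta_i}(H_i),\]
which equals $\Xi_ig_i+O\{|p_i|(|e_i|+|g_i|)+|g_i|(|e_i|+|g_i|)\}$. Since $|p|_1\lesssim\pp_n\sigma_X(I_\zeta)$, the remainder averages to $o_P(s_\zeta)$ by (\ref{shell}) and (\ref{err}). By both identities in (\ref{marg}),
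\[\frac1n\sum_i\Xi_ig_i=(\pp_n-P)^{\otimes2}\left[\Xi(x)(k_\zeta-k_{\zeta_0})(x,\tilde x)\right].\]
By lemma~\ref{l.max}(ii) this is $O_P(\epsilon_n^{1/2}/n)=o_P(s_\zeta)$. $\Box$

\pf{theorem~\ref{t.rate}}
(i) Choose $c>0$ with $P\ell_\zeta\le-3c|\zeta-\zeta_0|$ near $\zeta_0$, and write $u=n(\zeta-\zeta_0)$. Theorem~\ref{t.exp} holds for every $\epsilon_n\to0$. So for a small fixed $\epsilon$ and all large $n$, its remainder is at most $c(1+|u|)$ on $|\zeta-\zeta_0|\le\epsilon$ with probability at least $1-\pi/2$. By (\ref{shell}), $n(\pp_n-P)\ell_\zeta\le O_P(1)+c|u|$ uniformly. This gives the bound for $|\zeta-\zeta_0|\le\epsilon$. Theorem~\ref{t.cons}(i) gives it elsewhere, since $|u|\le n(b-a)$.

(ii) Put $\hat v=\hat v_{\hat\zeta_n}$. By (i), (\ref{grad}) and (\ref{quad}), $\|\hat v\|_n=O_P(n^{-1/2})$ and $\|\cI_n\hat v-S\|_n=o_P(n^{-1/2})$. We have $w\,d\hat A_n=e^{\hat v_2}(w/w_{\hat\zeta_n})d\nu_n$, and $\int|w/w_{\hat\zeta_n}-1|d\nu_n\lesssim\pp_n\sigma_X(I_{\hat\zeta_n})=O_P(1/n)$. Hence, uniformly over uniformly bounded $g$,
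\begin{equation}\label{lin}
g_1'(\hat\gamma_n-\gamma_0)+\int g_2w\,d(\hat A_n-A_0)=\langle\hat v,g\rangle_n+(\nu_n-\nu)g_2+O_P(1/n).
\end{equation}
Fix $g$ and let $h=\cI^{-1}g$, which is bounded. A variance bound gives $\|\cI_nh-g\|_n=O_P(n^{-1/2})$, so $\langle\hat v,g\rangle_n=\langle S,h\rangle_n+o_P(n^{-1/2})$. Now
\[\langle S,h\rangle_n=\frac1n\sum_i\Big\{\delta_i\dot r_h(V_i,\omega_i)-\Xi_i(\zeta_0)\frac1n\sum_jk_{ij}(\zeta_0)\dot r_h(V_j,\omega_i)\Big\}.\]
Expand the two averages over $j$, including the one inside $\Xi_i(\zeta_0)$, about their expectations. Both errors are $O_P(n^{-1/2})$ in $|\cdot|_2$ and $o_P(1)$ in $|\cdot|_\infty$. We obtain
\[\langle S,h\rangle_n=\pp_nU(h)-\{\pp_n\otimes(\pp_n-P)\}\Upsilon+o_P(n^{-1/2}),\]
where
\[\Upsilon(x,\tilde x)=k_{\zeta_0}(x,\tilde x)\Big\{\Xi(x)\dot r_h(\tilde V,\omega)+\ddot\phi_\delta(H_0(V))\int_0^V\dot r_h\,dH_0\Big\}.\]
Polarizing (\ref{info}) shows that $P\Upsilon(\cdot,\tilde x)=\tilde\delta g_2(\tilde V)$ a.s. By lemma~\ref{l.max}(ii), $\{\pp_n\otimes(\pp_n-P)\}\Upsilon=(\nu_n-\nu)g_2+O_P(1/n)$. Substitution in (\ref{lin}) proves the expansion, and with it finite-dimensional convergence.

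For tightness take $g_1=0$ and $g_2=\ind_{(s,t]}/w$ in (\ref{lin}). The second term on the right is an increment of a weighted empirical distribution function. The first is $\lesssim\|\hat v\|_n\,\nu_n((s,t])^{1/2}$. As $\nu$ is continuous, $\sqrt n(\hat A_n-A_0)$ is asymptotically equicontinuous. $\Box$

\pf{lemma~\ref{l.tri}}
By Fubini's theorem and B1,
\[\iint\sum_y\rho_\omega\{y\}\kappa_t\{y\}\,\mu(d\omega)\,dA_0(t)=(m\otimes m)\{y_1=y_2\}=0.\quad\Box\]

\pf{lemma~\ref{l.ord}}
(i) We can have $J_y(x)\ne0$ only in three cases: $y$ is an atom of $\rho_\omega$; or $\delta=1$ and $y$ is an atom of $\kappa_V$; or $\delta=1$, $y=Y(V)$ and $(\omega,V)\in\cF$. By lemma~\ref{l.tri} the cases are disjoint for $\lambda$-a.e.\ $x$. For measurable $g\ge0$,
\begin{align*}
\int\sum_{y\in B:\,\rho_\omega\{y\}>0}g(\omega,y)\,\mu(d\omega)&=\int_{\cR}\ind\{Y\in B\}\frac{g(\omega,Y)}{\rho_\omega\{Y\}}\,dM,\\
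\int\sum_{y\in B:\,\kappa_t\{y\}>0}g(t,y)\,dA_0(t)&=\int_{\cS}\ind\{Y\in B\}\frac{g(t,Y)}{\kappa_t\{Y\}}\,dM .
\end{align*}
We may assume $\chi\ge0$. Taking $g$ to be the respective numerators in (\ref{levy}) shows that the first two cases give its first two terms. In the third case $J_y=-D$, which gives the last term. The starred identity is proved in the same way.

(ii) On the compact interval containing the jumps, $\cT$ is separable in the norm $\sup|\chi(z)/z|$. The functionals $\Pi_y^\pm$ and $\Pi_y^{*\pm}$ are uniformly bounded in this norm. So E2 holds a.e.\ by Lebesgue's differentiation theorem.

For E1, consider the finite measure $\int\sigma_x\otimes\sigma_x\,\lambda(dx)$ restricted to $\{0<|y_1-y_2|\le1/k\}$. By (\ref{sig}) its first marginal has a density $g_k$. The $g_k$ decrease a.e.\ and their integrals tend to zero, so $g_k\to0$ a.e. At a common Lebesgue point $y$ of the $g_k$,
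\[\limsup_{\epsilon\downarrow0}\epsilon^{-1}\int\Theta_x([y-\epsilon,y+\epsilon])\,\lambda(dx)\le2g_k(y)\]
for every $k$. This proves E1 a.e.

(iii) Let $B=\{y:\Pi_y^+=0\}$. By (i) with $\chi(z)=z^2$, for $\lambda$-a.e.\ $x$ we have $J_y(x)=0$ for all $y\in B$. Thus $D=0$ a.e.\ on $\cF\cap\{Y\in B\}$. For a.e.\ $\omega$ and each atom $y\in B$ of $\rho_\omega$, (\ref{null}) shows that $p_y^-$ and $p_y^+$ give the same law conditionally on $\omega$. Comparing survival functions gives $D=0$ a.e.\ on $\cR\cap\{Y\in B\}$. For a.e.\ $t$ and each atom $y\in B$ of $\kappa_t$, the variable $D(t)\ind\{Y(t)=y\}$ is $\mu$-a.s.\ constant on $\{C\ge t\}$. If this constant is nonzero, almost all of these subjects are at level $y$ with the same $D(t)$. Disintegrating by level gives the claim. $\Box$

\pf{theorem~\ref{t.lim}}
By theorem~\ref{t.exp} we may replace $Q_n(u)$ by $\sum_i\ell_{\zeta_0+u/n}(X_i)$ on compact intervals. Let $I=[\zeta_0-\epsilon,\zeta_0+\epsilon]$ and $\Delta_y=\ell_y-\ell_{y-}$.

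\step{Step 1: the jumps}
We first show that
\begin{equation}\label{jump}
\int\sum_{y\in I}|\Delta_y-J_y|\,d\lambda=o(\epsilon).
\end{equation}
Let $H_y^\pm$ be the arguments of $\phi_\delta$ in $p_y^\pm$. Then
\[\Delta_y-J_y=-\delta\Big[\log\frac{w_y}{w_{y-}}-\log\frac{\bar f_y^-}{\bar f_y^+}\Big](V)
-\left[\phi_\delta(\bar H_y)-\phi_\delta(\bar H_{y-})-\phi_\delta(H_y^-)+\phi_\delta(H_y^+)\right].\]
For a $C^2$ function $g$ on a compact interval,
\[|g(s+e)-g(s)-g(\tilde s+\tilde e)+g(\tilde s)|\lesssim|s-\tilde s||e|+|e-\tilde e|.\]
We apply this to both brackets. By (\ref{w}) and (\ref{null}), $|w_{y-}-\bar f_y^+|(t)\lesssim\epsilon$, $|w_y-w_{y-}|(t)\lesssim\kappa_t\{y\}$, and
\[|(w_y-w_{y-})-(\bar f_y^--\bar f_y^+)|(t)\lesssim\int\ind\{t\le C,\ Y(t)=y\}\rho_\omega(I\setminus\{y\})\,\mu(d\omega).\]
Similarly $|\bar H_{y-}-H_y^+|\lesssim\epsilon$, $|\bar H_y-\bar H_{y-}|\lesssim\rho_\omega\{y\}$, and
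\[|(\bar H_y-\bar H_{y-})-(H_y^--H_y^+)|\lesssim\int_0^C\ind\{Y(t)=y\}\kappa_t(I\setminus\{y\})\,dA_0(t).\]
Summing over $y$ and integrating bounds the left side of (\ref{jump}) by a constant times
\[\epsilon^2+\int\ind\{Y\in I\}(\rho_\omega+\kappa_t)(I\setminus\{Y\})\,dM\le\epsilon^2+\int\Theta_x(I)\,\lambda(dx),\]
which is $o(\epsilon)$ by E1.

Next, $|J_y(x)|\lesssim\sigma_x\{y\}$. For $y\in I$, the true density differs by $\lesssim\sigma_x(I\setminus\{y\})$ from $p_y^+(x)$ if $y>\zeta_0$, and from $p_y^-(x)$ if $y<\zeta_0$. The product of these two bounds sums over $y$ to at most $\Theta_x(I)$. So (\ref{jump}), (\ref{intens}), E1 and E2 give, for $\chi\in\cT$,
\begin{equation}\label{rate}
\frac1\epsilon P\sum_{\zeta_0<y\le\zeta_0+\epsilon}\chi(\Delta_y)\to\Pi^+\chi,\qquad
\frac1\epsilon P\sum_{\zeta_0-\epsilon<y\le\zeta_0}\chi(\Delta_y)\to\Pi^-\chi .
\end{equation}

\step{Step 2: the mean}
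Let $\chi_0(z)=e^z-1-z$. Since $Pe^{\ell_\zeta}=1$, we have $-P\ell_\zeta=P\chi_0(\ell_\zeta)$. Note that $|\dot\chi_0(z)|\lesssim|z|$ on compact sets and $\chi_0(z+\tilde z)-\chi_0(z)-\chi_0(\tilde z)=(e^z-1)(e^{\tilde z}-1)$. For $\zeta=\zeta_0+\epsilon$, the chain rule for functions of bounded variation gives
\[\Big|\chi_0(\ell_\zeta)-\sum_{\zeta_0<y\le\zeta}\chi_0(\Delta_y)\Big|\lesssim\int_{(\zeta_0,\zeta]}|\ell_{y-}|\,\sigma_x(dy)\lesssim\Theta_x(I).\]
By E1 and (\ref{rate}), $-P\ell_\zeta/\epsilon\to K^+$. Moving to the left from $\zeta_0$, the jumps are $-\Delta_y$ and the same argument gives $K^-$. Thus $nP\ell_{\zeta_0+u/n}\to EQ(u)$.

\step{Step 3: the process}
Fix $k$ and take $\epsilon=k/n$. Choose $\vartheta>0$ such that $\pm\vartheta$ are not atoms of $\Pi^+$ or $\Pi^-$. Write $\ell_\zeta=\ell_\zeta^{(1)}+\ell_\zeta^{(2)}$, where $\ell^{(1)}$ is the step function that vanishes at $\zeta_0$ and carries the jumps with $|\Delta_y|>\vartheta$.

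Each subject contributes the points $(n(y-\zeta_0),\Delta_y)$ with $y\in I$ and $|\Delta_y|>\vartheta$. By (\ref{rate}), the total mean measure converges to the intensity in (\ref{Q}) restricted to $|u|\le k$, $|z|>\vartheta$. The expected number of pairs of points from one subject is $\lesssim\vartheta^{-2}P\Theta_X(I)=o(1/n)$. So the superposition of these i.i.d.\ point processes converges to the Poisson process with that intensity. Its jump times are almost surely distinct, and hence $\sum_i\ell^{(1)}_{\zeta_0+u/n}(X_i)$ converges in the Skorohod topology to the part $Q^{(1)}$ of $Q$ formed by the jumps with $|z|>\vartheta$.

By step~2 and (\ref{rate}), $nP\ell^{(2)}_{\zeta_0+u/n}\to E[Q(u)-Q^{(1)}(u)]$. The convergence is uniform on $[-k,k]$, because these functions are uniformly Lipschitz by (\ref{sig}). The squared total variation of $\ell^{(2)}$ on $I$ is $\lesssim\vartheta\sigma_x(I)+\Theta_x(I)$. So lemma~\ref{l.max}(i) gives
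\[\limsup_nE\sup_{\zeta\in I}|n(\pp_n-P)\ell^{(2)}_\zeta|^2\lesssim\vartheta k .\]
As $\vartheta\downarrow0$, $Q^{(1)}+E[Q-Q^{(1)}]\to Q$ uniformly on $[-k,k]$ almost surely. This proves (i).

\step{Step 4: part (ii)}
Step~2 gives (\ref{sep}). The process $\sum_i\ell^{(1)}(X_i)$ depends only on the $O_P(1)$ subjects with a large jump in $I$. Given their indices and data, the other subjects are i.i.d.\ from a law within $O(1/n)$ of $P$ in total variation. So for bounded $h$, the central limit theorem for $\sqrt n\pp_nU(h)$ holds conditionally with an unchanged limit. Letting $\vartheta\downarrow0$ and using theorem~\ref{t.rate}(ii) gives the asymptotic independence. The pair $(Q_n,n(\hat\zeta_n-\zeta_0))$ is tight. By the Skorohod representation theorem, every limit point $(Q,\hat u)$ has $\hat u\in\mathcal M$. The portmanteau theorem completes (ii).

\step{Step 5: part (iii)}
By (\ref{drift}), $d\ne0$ implies $\Pi^+\ne0$. It therefore suffices to prove uniqueness. Reversing time if necessary, assume $d>0$. Fix $u_0$ and let $W(s)=Q(u_0+s)-Q(u_0)$, $s\ge0$. A L\'evy process of bounded variation has right derivative at zero equal to its drift, almost surely (theorem~43.20 of \cite{sato}). By the strong Markov property, $W$ therefore exceeds its current value immediately after any finite stopping time.

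Fix $z\ge0$, and let $\varsigma$ be the limit of the first passage times of $W$ above $z-1/k$. On $\{\sup W=z\}$ we have $\varsigma<\infty$, because $W\to-\infty$, and $W(\varsigma)\ge z$ by quasi-left-continuity. Then $W$ exceeds $z$, so this event is null. Thus $\sup W$ has no atoms. It is independent of $\sup_{u\le u_0}Q(u)-Q(u_0)$, so the two suprema differ almost surely. Hence no rational $u_0$ separates two points of $\mathcal M$. $\Box$

\pf{theorem~\ref{t.adapt}}
The function $\zeta\mapsto\log(p_\zeta^-/p_{\zeta_0}^-)$ is a log-likelihood ratio with variation measure $\lesssim\sigma_x$, and its jumps are exactly $J_y^*$. Steps~1--3 of the previous proof therefore give the convergence of $Q_n^*$.

By (\ref{null}), $\Pi^+$ and $\Pi^{*+}$ differ only in their synchronous terms. Integrating over $\tilde\omega$ at a fixed $t$,
\begin{align*}
\int\chi_0(J^*)f^+d\mu&=\bar f^--\bar f^++\int f^+\log\frac{f^+}{f^-}\,d\mu,\\
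\int\chi_0(J)f^+d\mu&=-\bar f^+\log\frac{\bar f^+}{\bar f^-}+\int f^+\log\frac{f^+}{f^-}\,d\mu .
\end{align*}
Subtraction gives (\ref{gap}). Under N we have $\Pi^\pm=\Pi^{*\pm}$, so the laws agree. Otherwise (\ref{gap}) is positive and the means differ.

Fix $\vartheta>0$ and let $\zeta=\zeta_0+u/n$. Both $Q_n^*(u)$ and $W_n=\sum_i\ell_\zeta(X_i)$ have variance $\lesssim u$, and their means tend to $-K^{*+}u$ and $-K^+u$. By Chebyshev's inequality, for large $u$ and then large $n$, the test that accepts when $Q_n^*(u)\le-(K^{*+}-\vartheta)u$ has level $\pi$. Its type~II error is at most $e^{-(K^{*+}-\vartheta)u}$.

For the lower bound, $\|A_\zeta-A_0\|_\infty\lesssim u/n$, so $A_\zeta$ is eventually among the alternatives. Against it, a level $\pi$ test with acceptance function $g$ has type~II error
\[E[ge^{W_n}]\ge e^{-(K^++\vartheta)u}\left\{1-\pi-P[W_n<-(K^++\vartheta)u]\right\}.\]
The last probability has upper limit $O(1/(\vartheta^2u))$. Let $u\to\infty$ and then $\vartheta\downarrow0$. The left side of $\zeta_0$ is symmetric. $\Box$

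\pf{theorem~\ref{t.ci}}
By theorems~\ref{t.rate}(i) and~\ref{t.lim}, the supremum of $Q_n$ and the integrals of $e^{Q_n}$ over half-lines converge jointly in law to those for $Q$. Since $0<\int e^Q<\infty$, this and theorem~\ref{t.rate}(i) give the claims on diameters.

(i) The processes $e^{Q(u)}$ and $e^{Q(-u)}$, $u\ge0$, are independent positive martingales starting at one. The maximal inequality gives $P[\sup Q<z]\ge(1-e^{-z})^2$ for $z>0$. Now use $\liminf_nP[\sup Q_n<z]\ge P[\sup Q<z]$.

(ii) Under N, formula (\ref{levy}) gives $\Pi^-(dz)=e^z\Pi^+(dz)$. Weighting the law of the Poisson process by $e^{Q(s)}$ therefore moves the boundary between the intensities $\Pi^-$ and $\Pi^+$ from $0$ to $s$. The drift is the same on both sides. So under the weighted law, $\tilde Q=Q(s+\cdot)-Q(s)$ has the original law of $Q$.

Let $W=\int e^Q$ and $G(s)=W^{-1}\int_{-\infty}^se^Q$, and define $\tilde W$ and $\tilde G$ likewise from $\tilde Q$. Then $G(0)=\tilde G(-s)$ and $1/W=e^{\tilde Q(-s)}/\tilde W$. For bounded measurable $g\ge0$,
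\[Eg(G(0))=\int E\Big[e^{Q(s)}\frac{g(G(0))}W\Big]ds=E\int g(G(-s))\frac{e^{Q(-s)}}W\,ds=\int_0^1g .\]
Hence $G(0)$, which is the weak limit of $G_n(\zeta_0)$, is uniform. $\Box$

\end{document}
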